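# Sampling Any Low-Regret Policy in Few Parallel Rounds, under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulating a policy for $T$ steps takes $T$ serial policy evaluations. Picard iteration batches these evaluations, but its guarantee needs structural conditions that a learned policy need not satisfy. We show that good performance can replace structure. Consider a known environment with independent orders in which near-ties between actions are rare at scale $\gamma$, and charge only for policy evaluations. Any black-box policy with regret $R$ against a known Bellman upper bound can be sampled, exactly in law, in $O(\lceil T/M\rceil+(R/\gamma)\log 2M)$ expected rounds of $M$ evaluations. It is essential that the simulator draws the orders itself. For reward noise with hazard rate at most $L$, with $1\le LR\le T$ and sufficiently large polynomial batches, sampling takes $\Theta(1+LR/\log M)$ rounds in the worst case. Replaying a given order sequence, as Picard iteration and Time Warp do, takes $\Theta(1+\sqrt{LRT}/\log M)$. For history-dependent policies with bounded mean regret and large batches, we also determine both complexities in every finite environment, up to constants.

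## 1 Introduction

Policy optimization (PO) for a supply chain spends much of its time on rollouts. A rollout has one step per order, and there may be hundreds of millions of orders. Updating inventory is cheap. The expense is evaluating a neural policy, and these evaluations appear to be serial because each state depends on the previous action.

Farias et al. (2025) introduced Picard iteration to batch them. For Fulfillment Optimization (FO) on $J$ nodes, they proved convergence within $J+1$ iterations under three conditions on the policy. One condition requires that decisions ignore how much capacity a node has, as long as it has some. A network trained to price capacity has no reason to comply. This leaves open whether learned policies can be simulated in parallel on the strength of a property that training actually seeks.

We show that low regret is such a property, provided we reconsider what a simulator is asked to do.

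### 1.1 Replay Falls Short

Picard iteration and Time Warp (Jefferson, 1985) fix the random inputs and then compute the trajectory they produce. We call this task *replay*. A PO method that uses fresh rollouts needs only orders and decisions with the correct joint law. We call that task *sampling*.

Consider a policy that accepts an order when its reward exceeds a price, and suppose its price is off by $\pm\delta$ in an unpredictable way. It errs on about $\delta T$ orders and loses about $\delta$ on each, so its regret is $R\approx\delta^2T$. Replay must discover all $\delta T\approx\sqrt{RT}$ errors, and each one changes the later states. Yet each acceptance probability moves by only about $\delta$. The law of the inventory path therefore moves by only about $\delta^2T\approx R$ in relative entropy. A sampler can usually keep its guessed inventory path and draw orders that explain it.

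The obstacle is that a black-box policy returns actions and no probabilities. Estimating an acceptance probability to within $\delta$ by plain Monte Carlo costs $\delta^{-2}$ evaluations per step.

### 1.2 This paper: probe sampling

Our sampler makes at most two evaluations per drafted step. The first is on a *probe*, a nearly tied order drawn with intensity inversely proportional to its distance from a tie. The resulting error is then proportional to the reward that the policy loses. The second evaluation checks the order that is finally output.

*Provable speedup:* Under a margin condition on the environment, every policy with regret $R$ is sampled exactly in $O(\lceil T/M\rceil+(R/\gamma)\log 2M)$ expected rounds (Theorem 3.2). The policy need not be monotone, continuous or stable, and the sampler need not know $R$. The bound has no explicit dependence on the numbers of nodes and products.

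*Matching limits:* Under a bounded hazard rate, this bound is optimal up to logarithmic factors. With large polynomial batches we obtain the worst-case complexity of both tasks up to constants (Section 4). For fixed noise and regret of order $\log T$, sampling takes $O(\log^2T)$ rounds and $O(T)$ evaluations. Replay can require $\Omega(\sqrt{T/\log T})$ rounds at any polynomial batch size.

*RL problems beyond supply chain:* In every finite environment, with history-dependent policies and large batches, a mutual information determines the cost of sampling and a conditional entropy determines the cost of replay (Theorem 5.1).

All bounds count rounds of policy evaluation. They do not subsume the theorem of Farias et al., which also covers structured policies with large regret.

### 1.3 Related literature

*SCO and RL:* For supply chain optimization (SCO) and related allocation problems on a fixed network, static bid prices lose $O(\sqrt T)$ against the fluid bound (Talluri and van Ryzin, 1998). Re-solving loses $O(\log T)$ under regularity conditions (Balseiro et al., 2024). These rates indicate the regrets of interest, and our proofs do not use them. The link between regret and relative entropy is classical for logit and entropy-regularized control (Rust, 1987; Todorov, 2009). Our hazard condition is the one used for bandits by Abernethy et al. (2015).

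*Parallel simulation:* Synchronous relaxation (Eick et al., 1993) and parallel Newton methods (Lim et al., 2024) are also replay methods. Gonzalez et al. (2025) tie the speed of the latter to stability of the dynamics. We know of no earlier bound on parallel simulation in terms of a policy's regret.

*Speculative sampling:* Drafting and verifying comes from speculative decoding (Leviathan et al., 2023). Steps 3 and 4 of our algorithm are the block verification rule of Sun et al. (2025). Anari et al. (2025) exploit the quadratic advantage of verifying sequences instead of single steps. The principle that a batch of size $M$ absorbs about $\log M$ nats of divergence appears in Kobus and Gündüz (2025) and Pan (2026), and it underlies Sections 4 and 5. These works query probabilities or conditional means of the target. Our main new ingredient is the probe construction, which converts regret into divergence using only actions and constant work per step.

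## 2 Model and algorithm

The system has finitely many states and starts at $s_1$. At time $t\in[T]$ an order $\omega_t\sim\mu_t$ arrives, independently of the past. We assume that, for a given state and order, distinct actions lead to distinct next states, and we identify an action with its next state $y$. At least one action is feasible, and rewards $r_t(s,y,\omega)$ are integrable. Each state has at most $A$ possible successors over all orders, where $A\ge2$.

A policy is any measurable rule $s_{t+1}=\pi(h_t,\omega_t)$, where $h_t=(s_1,\dots,s_t)$. Its randomization can be included in $\omega_t$. It sees past orders only through the states. The environment is known. In one *round*, a simulator evaluates $\pi$ at up to $M$ pairs $(h,\omega)$. Other computation is not charged.

A *replay simulator* receives $\omega_1,\dots,\omega_T$ and must output the resulting states. A *sampler* must output $(\omega_t,s_{t+1})_{t\le T}$ with exactly the law of sequential simulation.

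**Regret:** Fix a known *Bellman upper bound*, meaning functions with $W_{T+1}\ge0$ and
$$W_t(s)\ge \mathbb E\max_y\,[\,r_t(s,y,\omega_t)+W_{t+1}(y)\,].$$
The regret of $\pi$ is $R=W_1(s_1)-\mathbb E\sum_t r_t$. If $W$ is the optimal value function, this is the usual regret.

At a fixed $(t,s)$, let $\sigma(y,\omega)=r_t(s,y,\omega)+W_{t+1}(y)$, with $\sigma=-\infty$ for infeasible $y$. Let $b(\omega)$ maximize $\sigma$, with fixed tie-breaking. Define the *margin* and the *gap* of $y$ by
$$m_y(\omega)=\sigma(y,\omega)-\max_{y'\ne y}\sigma(y',\omega),\qquad g(y,\omega)=(-m_y(\omega))^+ .$$
Write $g_t$ for the gap of the policy's action at time $t$. We have $\mathbb Eg_t\le\mathbb E[W_t(s_t)-r_t-W_{t+1}(s_{t+1})]$, and summing gives
$$\sum_t\mathbb E g_t\le R. \tag{1}$$

**Labels:** At each $(t,s)$ the algorithm divides orders into *close* and *clear* ones. It also uses a decomposition
$$\mu_t=\int\nu_\lambda\,\Lambda(d\lambda)$$
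in which each probability measure $\nu_\lambda$ is carried by clear orders and at most one close order. That close order is the *probe* of the *label* $\lambda$. Section 3 specifies these choices.

Let $\tilde\pi$ agree with $\pi$ on close orders and with $b$ on clear orders. For $\omega\sim\nu_\lambda$, let $q$ be the law of $b(\omega)$ and let $p$ be the law of $\tilde\pi(h,\omega)$. Then $q$ is known, and one evaluation at the probe reveals $p$.

> **Algorithm 1: Probe sampling.** Repeat the following block, with fresh randomness, until $T$ steps are committed. Let $K$ be the smaller of $M$ and the number of remaining steps. Let $h^i$ be the committed history followed by $y_1,\dots,y_{i-1}$.
>
> 1. For $i=1,\dots,K$, draw a label $\lambda_i\sim\Lambda$ at the last state of $h^i$, and then draw $y_i\sim q_i$.
> 2. *(First round.)* Evaluate $\pi$ at each $h^i$ and its probe, obtaining $p_1,\dots,p_K$.
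> 3. Set $w_0=1$, $\;w_i=\min\{1,\,w_{i-1}p_i(y_i)/q_i(y_i)\}$ and $d_i=\sum_y(w_{i-1}p_i(y)-q_i(y))^+$.
> 4. With probability $w_K$, set $n=K$. Otherwise scan $i=K,\dots,1$, stopping at $i$ with probability $d_i/(d_i+1-w_{i-1})$. On stopping, set $n=i$ and redraw $y_n$ proportionally to $(w_{n-1}p_n-q_n)^+$.
> 5. For $i\le n$, draw $\omega^i$ from $\nu_{\lambda_i}$ conditioned on $\tilde\pi(h^i,\omega)=y_i$.
> 6. *(Second round.)* Evaluate $\pi(h^i,\omega^i)$ for $i\le n$. If some value differs from $y_i$, reset $n$ to the first such index and replace $y_n$ by that value. Commit $(\omega^i,y_i)_{i\le n}$.

**Correctness:** Let $\Delta(p,q)=\sum_y(p(y)-q(y))^2/(p(y)+q(y))$, omitting terms with zero denominator.

**Proposition 2.1.** *For every policy and every such decomposition, Algorithm 1 is an exact sampler. Its expected number of blocks is at most*
$$2+3\lceil T/M\rceil+4\sum_t\mathbb E\,\Delta(p_t,q_t)+3\sum_t\Pr[\pi(h_t,\omega_t)\ne\tilde\pi(h_t,\omega_t)].$$
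*The expectations are along the true trajectory, with a fresh label at each step.*

The proof is in Appendix A.1.

**Speedup and batching:** A block takes two rounds. It remains to choose labels for which both sums are controlled by regret.

## 3 Probe Sampling and RL for Fulfillment Optimization

In the FO problem, the state $(x,c)$ records the inventory $x_{i,j}$ of product $i$ at node $j$ and the capacity $c_j$ of each node. An order specifies a product and a reward for each action. Serving it from node $j$ consumes one unit of inventory and one of capacity there. Action $0$ declines the order. Our model also permits exogenous replenishment.

An inexpensive choice of $W$ is the Lagrangian bound (Adelman and Mersereau, 2008). Without replenishment, fix capacity prices $\eta\ge0$, and let $V_{t,i}$ be the optimal value for product $i$ alone, with rewards $r_j-\eta_j$ and no capacity limits. Then $W_t(x,c)=\eta\cdot c+\sum_iV_{t,i}(x_i)$ is a Bellman upper bound, and $b$ is a bid-price rule.

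**Theorem 3.1 (Informal).** *If near-ties are rare in the environment, any policy with regret $R$ can be sampled exactly in about $T/M+R\log M$ expected rounds.*

### 3.1 A special case

The following informal calculation explains the construction. Suppose there are two actions, and the margin has density of order one near zero.

Take a probe at distance $u$ from a tie. Give it mass $1$, and mix it with clear orders of mass $1/(\ell u)$ for each action. Its label is then oversampled by a factor of about $1/(\ell u)$. The total clear mass used is of order $\int du/(\ell u)$. We can afford this with $\ell\approx\log M$ if we cut off the integral at $u=1/M$.

If the policy errs on this probe, then $p$ and $q$ differ by about $\ell u$, so $\Delta\approx(\ell u)^2$. Accounting for the oversampling leaves a contribution of $\ell u$. This is $\ell$ times the reward lost, at every scale $u$ simultaneously.

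### 3.2 The general setting

Both assumptions below concern only the environment and $W$. They are required at every $(t,s)$ and for every $y$.

**Assumption 1 (Margin):** For all $u\in(0,1]$,
$$\mu_t(|m_y|\le u\gamma)\le u\,\mu_t(m_y>\gamma).$$

**Assumption 2 (Bounded hazard):** The tail $G_y(u)=\mu_t(m_y>u)$ satisfies $G_y(u-v)\le e^{Lv}G_y(u)$ for all real $u$ and all $v\ge0$.

Assumption 2 makes $G_y$ continuous. It implies Assumption 1 with $\gamma=1/(3L)$, because
$$G_y(-u\gamma)-G_y(u\gamma)\le 2e^{1/3}\sinh(u/3)\,G_y(\gamma)\le (e^{2/3}-1)\,u\,G_y(\gamma).$$

In FO, suppose the rewards are $r_j=\bar r_j(z)+\varepsilon_j$ for $j=0,\dots,J$. Here $z$ holds the product and other features, and the $\varepsilon_j$ are independent of each other and of $z$, with hazard rate at most $L$. Gumbel, logistic, Laplace and exponential noise of scale $1/L$ all qualify. Then Assumption 2 holds for every $W$: given $z$ and the other noise terms, a finite margin is one $\varepsilon_j$ plus a constant. Since $\mu_t$ may vary with $t$, the features may be fixed to a historical trace.

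Assumption 1 also allows bounded rewards. Suppose margins have density at most $D$ on $[-\gamma_0,\gamma_0]$. Suppose also that each action either is best with probability at least $q_0$ or always has margin below $-\gamma_0$. Then $\gamma=\min\{\gamma_0,q_0/(3D)\}$ works.

**Theorem 3.2.** *Under Assumption 1, for every $M\ge1$ there are labels, independent of the policy, with which Algorithm 1 samples every policy exactly. If the policy has regret $R$, the expected number of rounds is at most*
$$26\lceil T/M\rceil+8(2+\ln M)\,R/\gamma .$$

**Proof.** Fix $(t,h)$ and write $\mu=\mu_t$, $\ell=2+\ln M$ and $n_y=|m_y|/\gamma$. Call $\omega$ *clear for $y$* if $m_y(\omega)>\gamma$, and *close* if it is clear for no $y$. Let $\rho_y=\mu(m_y>\gamma)$, and let $\mu^y$ be $\mu$ conditioned on that event. Define
$$\kappa_y(\xi)=\frac{\mathbf 1\{n_y(\xi)\le1\}}{\ell\max\{n_y(\xi),1/M\}},\qquad Z(\xi)=1+\sum_y\kappa_y(\xi).$$
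Every $\kappa_y$ vanishes on clear orders. For $n\le1$,
$$\frac1{\max\{n,1/M\}}=1+\int_{1/M}^1\mathbf 1\{n\le u\}\,\frac{du}{u^2}.$$
Assumption 1 therefore gives $\int\kappa_y\,d\mu\le\rho_y(1+\ln M)/\ell\le\rho_y$.

For close $\xi$, let $\nu_\xi=(\delta_\xi+\sum_y\kappa_y(\xi)\mu^y)/Z(\xi)$. Then
$$\mu=\int_{\rm close}\nu_\xi\,Z(\xi)\,\mu(d\xi)+\sum_y\Big(\rho_y-\int\kappa_y\,d\mu\Big)\mu^y. \tag{2}$$
The coefficients are nonnegative, so (2) defines $\Lambda$. Labels in the second sum have no probe, and for them $p=q$.

For a probe $\xi$, put $b=b(\xi)$ and $y=\pi(h,\xi)$. Viewing $\kappa$ as a vector indexed by actions, we have $q=(\delta_b+\kappa)/Z$ and $p=(\delta_y+\kappa)/Z$. If $y=b$, then $\Delta=0$. Otherwise $n_b\le n_y=g(y,\xi)/\gamma$, and
$$Z\,\Delta(p,q)=\frac1{2\kappa_b+1}+\frac1{2\kappa_y+1}\le\ell\max\{n_y,1/M\}.$$
When $n_y\le1$, the inequality follows from the definition of $\kappa$. When $n_y>1$, it holds because the left side is at most $2\le\ell$.

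Now $\max\{n_y,1/M\}\le n_y+M^{-1}\mathbf 1\{n_b\le1/M\}$. Assumption 1 gives $\mu(n_b\le1/M)\le\sum_y\rho_y/M\le1/M$. Integrating over labels cancels the factor $Z$, so
$$\mathbb E\,\Delta(p_t,q_t)\le\frac{\ell}{\gamma}\,\mathbb E[g_t;\ \omega_t\text{ close}]+\frac{\ell}{M^2}.$$

The rules $\pi$ and $\tilde\pi$ can differ only on a clear order, and then the gap exceeds $\gamma$. Hence
$$\Pr[\pi(h_t,\omega_t)\ne\tilde\pi(h_t,\omega_t)]\le\gamma^{-1}\,\mathbb E[g_t;\ \omega_t\text{ clear}].$$
Insert both bounds into Proposition 2.1, and use (1) and $\ell\le2M$. The expected number of blocks is at most $13\lceil T/M\rceil+4\ell R/\gamma$. ∎

**Speedup:** Whenever $M\le T$ and $M\ell\le\gamma T/R$, the sampler uses $O(T/M)$ rounds and $O(T)$ evaluations in expectation. Substituting it into a PO method that uses fresh rollouts leaves the law of the entire training run unchanged. The bound for each rollout improves as the regret of the iterate falls.

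## 4 Limits of Sampling and Replay

Larger batches improve the bounds by logarithmic factors.

**Theorem 4.1.** *Suppose Assumption 2 holds, $M\ge(2AT)^6$ and $R>0$. Policies with regret at most $R$ can be*

1. *sampled in at most $6+16LR/\ln M$ expected rounds;*
2. *replayed in at most $1+(2LR+4\sqrt{LRT})/\ln M$ rounds, in expectation over the orders.*

Neither rate can be improved, even on a small fulfillment network.

**Theorem 4.2.** *Let $M\ge1$, $1\le LR\le T$ and $k=\lceil\log_2(4MT)\rceil$. There is an FO instance with $2k$ nodes and $2k$ products that satisfies Assumption 2, with $W$ the optimal value function, and has the following properties.*

1. *Every sampler needs at least $\max\{\lceil T/M\rceil,\frac34\lfloor LR/k\rfloor\}$ expected rounds on some policy with regret at most $R$.*
2. *Every replay simulator needs at least $\max\{\lceil T/M\rceil,\frac38\lfloor\sqrt{LRT}/(8k)\rfloor\}$ expected rounds on some such policy.*

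*The hard policies compare the reward with a price, possibly infinite, that depends only on time and remaining capacities.*

The proofs are in Appendices A.2 and A.3. For $1\le LR\le T$ and $M\ge(2AT)^6$, the worst-case complexities under Assumption 2 are therefore
$$\text{sampling: }\ \Theta\Big(1+\frac{LR}{\log M}\Big),\qquad\text{replay: }\ \Theta\Big(1+\frac{\sqrt{LRT}}{\log M}\Big).$$
Up to logarithms, the best guaranteed speedup for sampling is the square of that for replay. The replay lower bound covers Picard iteration with any partition of the time steps.

## 5 RL Problems beyond Supply Chain

We now drop both assumptions and let the set of orders be finite, of any size. An *ensemble* is a distribution over history-dependent policies. Call it *admissible* if its mean regret is at most $R$, and assume that one exists. Let $\Pi$ be a policy drawn from the ensemble, $S$ its state path and $\omega$ the order sequence. Define, in nats,
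$$C_{\rm samp}(R)=\max I(\Pi;S),\qquad C_{\rm rep}(R)=\max H(S\mid\omega),$$
with both maxima over admissible ensembles.

Let $D_{\rm samp}$ be the infimum, over samplers, of the largest expected number of rounds on an admissible ensemble. Define $D_{\rm rep}$ likewise.

**Theorem 5.1.** *In every such environment, for $M\ge(2AT)^6$ and $\star\in\{{\rm samp},{\rm rep}\}$,*
$$\frac{C_\star(R)}{2\ln M}-1\ \le\ D_\star\ \le\ 7+\frac{8\,C_\star(R)}{\ln M}.$$

The proof is in Appendix A.4. Note that $H(S\mid\omega)=I(\Pi;S\mid\omega)$. Sampling thus pays for what the state path reveals about the policy, and replay pays for what it reveals to someone who also sees the orders.

## 6 Future Work

**Large regret:** Theorem 3.2 guarantees little once the regret per order is comparable to $\gamma$. Theorem 4.2 shows that this is unavoidable without further structure. Using Picard iteration to produce the draft might combine the two guarantees.

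**Markov policies:** The lower bound in Theorem 5.1 uses history dependence. A characterization for Markov policies in every environment remains open.

**Overall speedup:** We have not measured wall-clock time. It will depend on the cost of drawing labels and on the availability of a cheap, tight $W$.

## A Appendix

### A.1 Proof of Proposition 2.1

**The law of a block.** We follow the argument of Sun et al. (2025), with labels added. We claim that, given the draft through $y_i$, the scan in Step 4 reaches index $i$ with probability $1-w_i$.

This holds for $i=K$. Suppose it holds for $i$. Given the draft through $\lambda_i$, the scan then reaches $i$ with probability
$$1-\sum_y\min\{q_i(y),w_{i-1}p_i(y)\}=1-w_{i-1}+d_i.$$
It therefore stops at $i$ with probability $d_i$ and passes below $i$ with probability $1-w_{i-1}$. This proves the claim by induction. Since $w_0=1$, the scan stops almost surely.

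A drafted prefix of length $i-1$ is thus retained unchanged with probability $w_{i-1}$. Conditional on that prefix and its retention, $\lambda_i$ has law $\Lambda$. Given $\lambda_i$ as well, the next state is

- a retained $y$ with probability $\min\{p_i(y),q_i(y)/w_{i-1}\}$, or
- a redrawn $y$ with probability $(p_i(y)-q_i(y)/w_{i-1})^+$.

These sum to $p_i(y)$. Including Steps 5 and 6, and writing $v=1/w$, the committed block has the law of the following sequential process.

Start with $v=1$. At each step draw $\lambda\sim\Lambda$ and $\omega\sim\nu_\lambda$. Put $y=\tilde\pi(h,\omega)$ and $z=vq(y)/p(y)$. Declare an *interruption* with probability $(1-z)^+$. Replace $v$ by $\max\{1,z\}$ and move to $\pi(h,\omega)$. End the block at an interruption, at a *mismatch* $\pi(h,\omega)\ne y$, or after $K$ steps.

In this process each order has law $\mu_t$ given the past, and each transition follows $\pi$. The same holds after concatenating blocks, which proves exactness.

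**The number of blocks.** Use the potential $\psi(v)=1/(1+v)$, which lies in $(0,\frac12]$ for $v\ge1$. For $0\le z<1$ we have $\psi(z)-\frac12=\frac{1-z}{2(1+z)}\ge\frac{1-z}4$. Hence, for all $z\ge0$,
$$\psi(\max\{1,z\})+\tfrac14(1-z)^+\le\psi(z).$$
Substituting $p=[(p+vq)+v(p-q)]/(1+v)$ gives
$$\mathbb E_{y\sim p}\,\psi(z)=\sum_y\frac{p^2}{p+vq}=\psi(v)+\frac{v^2}{(1+v)^2}\sum_y\frac{(p-q)^2}{p+vq}\le\psi(v)+\Delta(p,q).$$

Let $N_{\rm int}$, $N_{\rm mis}$ and $N_{\rm full}$ count interruptions, mismatches and blocks of full length. After an interruption $v$ already equals $1$. Any other reset of $v$ raises $\psi$ by at most $\frac12$. Summing over all $T$ steps gives
$$\tfrac14\mathbb EN_{\rm int}\le\tfrac12+\sum_t\mathbb E\Delta(p_t,q_t)+\tfrac12\mathbb E(N_{\rm mis}+N_{\rm full}).$$
There are at most $N_{\rm int}+N_{\rm mis}+N_{\rm full}$ blocks, and $N_{\rm full}\le\lceil T/M\rceil$. The bound follows. ∎

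### A.2 Proof of Theorem 4.1

Let $P^\pi$ be the law of the state path.

**Lemma A.1.** *Let $M\ge(2AT)^6$, and let $Q$ be a known law on state paths.*

1. *There is a sampler using at most $6+8\,\mathrm{KL}(P^\pi\|Q)/\ln M$ expected rounds.*
2. *There is a replay simulator using at most $1+2\ln(1/Q(S))/\ln M$ rounds, where $S$ is the true path. Here $Q$ may depend on the orders.*

**Proof.** (1) Put $B=2AT$. Mix each conditional law of $Q$ with the uniform law on successors, giving the latter weight $1/(2T)$. The resulting kernel satisfies $q\ge1/B$. This adds at most $1$ to the total divergence.

At each step use as a label a pool of $B$ independent orders. Let $\hat p$ be the empirical law of $\pi(h,\cdot)$ on the pool. A uniformly chosen member of the pool has law $\mu_t$. It therefore suffices to sample the chain of pools and $\hat p$-transitions, and then to choose uniformly among the orders that produce each transition.

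With $p=\mathbb E\hat p$, bounding relative entropy by $\chi^2$ gives
$$\mathbb E\,\mathrm{KL}(\hat p\|q)=\mathrm{KL}(p\|q)+\mathbb E\,\mathrm{KL}(\hat p\|p)\le\mathrm{KL}(p\|q)+A/B.$$
Thus $F:=\mathbb E\sum_t\ln(\hat p_t/q_t)(s_{t+1})\le\mathrm{KL}(P^\pi\|Q)+2$.

Let $n=\lfloor M/(BT)\rfloor$ and $\tau=n/B$, so that $\tau\ge M/B^3\ge\sqrt M$. In one round, draw $n$ independent continuations under $q$ and evaluate all their pools. Stop each continuation at the horizon or when $X=\prod\hat p/q$ first reaches $\tau$. The stopped value satisfies $X\le n$ and has mean $1$.

Accept each continuation with probability $X/n$ and commit the first one accepted. Retry if there is none. By rejection sampling, the committed segment has the law of the stopped $\hat p$-chain. Each attempt succeeds with probability $1-(1-1/n)^n\ge\frac12$.

Let $N\le T$ be the number of segments. All but the last have $\ln X\ge\ln\tau$. Under the $\hat p$-chain, each segment satisfies $\mathbb E(\ln X)^-\le\mathbb E(1/X)\le1$, conditionally on the past. Hence
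$$F\ge(\mathbb EN-1)\ln\tau-\mathbb EN.$$
As $\ln\tau\ge2$, this yields $\mathbb EN\le2+4F/\ln M$. The expected number of rounds is at most $2\mathbb EN$, and $\ln M>8$ gives the claim.

(2) Query every continuation of the current history, including the empty one, whose conditional $Q$-probability is at least $T/M$. There are at most $M/T$ at each depth. Follow the true path until it leaves this set. Every round but the last multiplies the $Q$-probability of the known prefix by less than $T/M\le M^{-1/2}$. ∎

**Sampling.** Fix $(t,h)$. Let $p$ and $q$ be the laws of $\pi(h,\omega)$ and $b(\omega)$ under $\mu=\mu_t$, and let $g$ be the gap of the policy's action. Then $q_y=G_y(0)$. If $q_y=0$, Assumption 2 makes $y$ almost surely infeasible, so we may ignore it.

Put $\phi_y=p_y\ln(p_y/q_y)-p_y+q_y$, so that $\mathrm{KL}(p\|q)=\sum_y\phi_y$. If $p_y\ge q_y$, then
$$\mathbb E[g;\pi=y]\ge\int_0^\infty(p_y-G_y(-u))^+du\ge\int_0^\infty(p_y-q_ye^{Lu})^+du=\phi_y/L.$$
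If $p_y<q_y$, then
$$\mathbb E[g;b=y]\ge\int_0^\infty\mu(m_y>u,\ \pi\ne y)\,du\ge\int_0^\infty(q_ye^{-Lu}-p_y)^+du=\phi_y/L.$$
Summing gives $\mathrm{KL}(p\|q)\le2L\,\mathbb Eg$. Let $Q$ be the path law of $b$. The chain rule and (1) give $\mathrm{KL}(P^\pi\|Q)\le2LR$, and Lemma A.1(1) applies.

**Replay.** Given the orders, let $Q$ choose $y$ with probability proportional to $e^{-\beta g(y,\omega_t)}$, where $\beta>L$. The logarithm of the normalizing constant is at most $\sum_{y\ne b}e^{-\beta g(y,\omega_t)}$. The mean of this sum is
$$\sum_y\int_0^\infty\beta e^{-\beta u}\,[G_y(-u)-G_y(0)]\,du\le\int_0^\infty\beta e^{-\beta u}(e^{Lu}-1)\,du=\frac L{\beta-L}.$$
By (1), $\mathbb E\ln(1/Q(S))\le\beta R+TL/(\beta-L)$. The choice $\beta=L+\sqrt{LT/R}$ makes this $LR+2\sqrt{LRT}$, and Lemma A.1(2) applies. ∎

### A.3 Proof of Theorem 4.2

**The instance.** There are $2k$ nodes, each with capacity $T$. Product $j$ has $T$ units, all at node $j$. Orders cycle through the products. Accepting earns an independent reward $r_t$ with density $\frac L2e^{-L|r|}$, and declining earns zero.

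No constraint binds, so the optimal policy accepts when $r_t>0$. The two margins are $\pm r_t$, and Assumption 2 holds. Forcing either action at one step costs $1/(2L)$ in regret.

**The bound $\lceil T/M\rceil$.** Run either kind of simulator on the optimal policy. Suppose that with positive probability it makes no query at time $t$ and outputs action $a$ there. The same execution occurs for the policy that forces the other action at time $t$, and there its output is wrong. That policy has regret at most $R$. Hence all $T$ times are queried almost surely.

For the other bounds, let $\theta(t,c)$ be independent fair coins indexed by time and capacity vector. We use a standard pointer-chasing argument.

**Lemma A.2.** *Suppose that at certain known times, called coin times, the decision is $\theta(t,c_t)$, and that all other decisions are fixed in advance. Suppose there are $n$ disjoint time intervals, each containing coin times for $k$ distinct nodes. An algorithm that reads at most $M$ coins per round and outputs the final state correctly almost surely needs at least $3n/4$ expected rounds.*

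**Proof.** Generate the true path from fresh fair coins $\varphi_t$, and let $\theta'$ be an independent table. Set $\theta(t,c)=\varphi_t$ if $c=c_t$, and $\theta(t,c)=\theta'(t,c)$ otherwise. Since $c_t$ depends only on earlier coins, $\theta$ has the required law.

Let $t_0=1$, and let $t_i$ be the first time after interval $i$. Consider an auxiliary execution in which round $i$ is answered from $\theta$ at times before $t_i$, and from $\theta'$ at all other times. Its queries in round $i$ are independent of $(\varphi_t)_{t\ge t_{i-1}}$.

Condition on everything except the $k$ designated coins in interval $i$. For each $t\ge t_i$, the state $c_t$ is then uniform on $2^k$ points. So round $i$ queries a pair $(t,c_t)$ with $t\ge t_i$ with probability at most $M2^{-k}$. Until this happens, the real and auxiliary executions agree.

For the same reason, an auxiliary output made after at most $n-1$ rounds is correct with probability at most $2^{-k}$. The real algorithm therefore finishes within $n-1$ rounds with probability at most $nM2^{-k}\le\frac14$. ∎

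**Sampling.** For the first $\lfloor LR\rfloor$ steps, let the coin force the decision, and act optimally afterwards. Every coin table gives regret at most $R$. This part of the state path does not depend on the rewards, so a sampler must reproduce it. Apply Lemma A.2 to these steps, with $n=\lfloor LR/k\rfloor$.

**Replay.** Choose $\delta$ with $L\delta=\sqrt{LR/T}\le1$. Let the coin set the price to $+\delta$ or $-\delta$. Every table gives regret at most $TL\delta^2/4\le R$.

Given the rewards, the coin times are those with $|r_t|<\delta$. They occur independently, each with probability $\alpha=1-e^{-L\delta}\ge L\delta/2$. Cut the horizon into intervals of length $2k\lceil1/\alpha\rceil\le8k/(L\delta)$. There are at least $\lfloor\sqrt{LRT}/(8k)\rfloor$ of them.

In one interval, each node has a coin time with probability at least $1-1/e>\frac12$, independently across nodes. So with probability at least $\frac12$, at least $k$ nodes have one. Apply Lemma A.2 to these intervals, conditionally on the rewards, and take expectations.

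In both cases, averaging over coin tables yields a single hard policy. ∎

### A.4 Proof of Theorem 5.1

**Upper bounds.** We use the classical redundancy–capacity argument. Let $U$ be uniform on state paths, and restrict to laws $Q\ge U/2$. The function $\mathbb E\,\mathrm{KL}(P^\Pi\|Q)$ is continuous, linear in the ensemble and convex in $Q$. Both arguments range over compact convex sets.

For each admissible ensemble, the choice $Q=(\mathbb EP^\Pi+U)/2$ gives a value at most $C_{\rm samp}+\ln2$. By the minimax theorem, one $Q$ achieves this for all admissible ensembles. Apply Lemma A.1(1).

For replay, use the same argument with kernels $Q(\cdot\mid\omega)\ge U/2$ and the objective $\mathbb E\ln(1/Q(S\mid\omega))$. Then apply Lemma A.1(2).

**Reduction to independent rules.** Fix a maximizing ensemble. For each history $h$, take the law of the rule $\Pi(h,\cdot)$ conditioned on the path reaching $h$, with an arbitrary choice if $h$ has probability zero. Form a new ensemble by drawing the rules independently from these laws.

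Reaching $h$ depends only on earlier rules and orders. By induction on $t$, the triple $(h_t,\Pi(h_t,\cdot),\omega_t)$ therefore has the same law under both ensembles. In particular, the new ensemble is admissible.

For sampling, let $p_h$ be the law of $\Pi(h,\omega_t)$ given the rule. For replay, condition on the orders and let $p_h$ be the point mass at $\Pi(h,\omega_t)$. In either case, the $p_h$ are independent across histories under the new ensemble. Let $q_h$ be their means. Then
$$C_\star\le\mathbb E\sum_t\ln\frac{p_{h_t}(s_{t+1})}{q_{h_t}(s_{t+1})}. \tag{3}$$
For sampling, (3) is an equality by the chain rule for mutual information. For replay, the right side equals $\sum_tH(s_{t+1}\mid h_t,\omega_t)$, which is at least $H(S\mid\omega)$ under the original ensemble.

**Lower bounds.** Strengthen the oracle so that a query at $h$ reveals the entire rule at $h$ and at all its prefixes. If the simulator uses $N$ rounds, add one more that reveals its output path. Each round reveals at most $MT$ new histories, and their rules are independent of everything seen earlier.

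For a history $h$ that is new in round $i$ and a successor $y$, let $X_i(h,y)$ be the product of $p/q$ over the new histories along the path to $(h,y)$, with $0/0=0$. Its conditional mean is at most $1$. Put $Y_i=1+\sum_{h,y}X_i(h,y)$. By Jensen's inequality,
$$\mathbb E[\ln Y_i\mid\text{past}]\le\ln(1+MTA)\le2\ln M.$$

The revealed set is always closed under prefixes. The part of the output path revealed in round $i$ is therefore empty or one contiguous segment, whose product is one of the $X_i(h,y)$. Hence the sum in (3) is at most $\sum_{i\le N+1}\ln Y_i$. Whether round $i$ takes place is determined before its answers are seen, so
$$C_\star\le2(\mathbb EN+1)\ln M. \qquad ∎$$
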